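# PlanPredict: Investing in Predictions Near-Optimally at Every Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Shahout and Mitzenmacher introduced M/G/1 scheduling with predictions that cost money or server time, and computed the cost of several policies, including SkipPredict. We determine the cost of the *best* policy up to a universal constant. The result holds at every load, for every job size distribution, and for any finite collection of noisy predictors with any costs. A convex program bounds the cost of all policies from below, including those that watch the queue when deciding what to predict. A policy that makes this decision independently for each job comes within a factor of 13 of the bound in the external cost model, and 30 in the server time cost model. In heavy traffic with finite variance, the factors approach 4 and 8. SkipPredict and its baselines have no constant guarantee. For exponential sizes and a Weibull example, we find the optimal heavy-traffic cost exactly, including its leading constant.

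## 1 Introduction

Learned predictions give a scheduler information that classical queueing models treat as either fully known or entirely absent. Even rough predictions of job sizes can greatly reduce mean response time [4, 5, 6].

Predictions also consume resources. Shahout and Mitzenmacher [1] model this in two ways: a prediction either carries a fee or occupies the server. They derive cost formulas for SkipPredict, which buys a cheap prediction for each job and an expensive one for those that look long, and for several alternatives. These formulas compare particular policies but do not say how far any of them is from optimal. In particular, they do not cover policies that choose predictions according to the state of the queue, a direction left open in [1, 2]. We ask:

> *What is the least cost that any policy can achieve when predictions must be paid for? Must a scheduler watch the queue to decide which predictions to buy?*

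For an example, take exponential job sizes at a load $\rho$ close to 1, and an exact predictor that occupies the server for time $\sqrt{1-\rho}$. Predicting every job overloads the system. Predicting none loses a logarithmic factor against Shortest Remaining Processing Time (SRPT). We show that the optimal mean response time here is asymptotically twice that of SRPT. With slower predictors, no policy is within a constant factor of SRPT, so a different benchmark is needed.

We construct such a benchmark, together with a policy, *PlanPredict*, that nearly attains it. PlanPredict gives each job an independent random *plan*, which says at what ages to buy which predictions. It then prioritizes jobs by the largest expected remaining time they have had so far. A plan is valuable when it identifies, at each scale, enough work belonging to large jobs. Setting this work aside leaves spare capacity for the other jobs. Our lower bound shows that every policy is limited by the same quantity.

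### 1.1 Contributions and Roadmap

- Section 3 defines plans, PlanPredict, and the cost models.
- Section 4 proves the main results, Theorems 1 and 2. They characterize the optimal cost within a factor of 13 for external costs and 30 for server time costs.
- Section 5 gives exact heavy-traffic asymptotics for the two size distributions studied in [1]. It also shows that all five policies considered there can lose a factor $\Omega(\log\frac1{1-\rho})$ on the same instance.
- Section 6 shows that a constant loss is unavoidable: queue-dependent predictions can beat every plan by a factor approaching $\sqrt2$.

## 2 Related Work

Mitzenmacher analyzed queues with predicted sizes [4] and with one-bit advice [5]. Scully, Grosof, and Mitzenmacher [6] obtained uniform guarantees against SRPT under bounded multiplicative error, and Chen and Dong [7] studied two priority classes in heavy traffic. In these works, size information is free.

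After [1], the closest work is that of Liu, Lykouris, Shen, and Wierman [3]. Their Sparse Predict and Demote policy predicts a vanishing fraction of jobs, chosen by sampling or by age, and attains the heavy-traffic order of SRPT. For lognormal-or-lighter sizes, it does so under bounded multiplicative errors and prediction times that decay as a power of $1-\rho$. Our guarantees need no assumption on the load, tail, accuracy, or cost, and they apply when the order of SRPT is out of reach. For exponential sizes, we show that their decay condition is necessary and find the optimal leading constant. The plans in our examples use their two selection mechanisms. Their errors may be adversarial, whereas ours, as in [1], follow a known law.

Optional tests have also been studied for a batch of stochastic jobs [8] and for adversarial arrivals, where no deterministic algorithm has a constant competitive ratio for flow time [9].

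Once prediction decisions are fixed, the Gittins policy schedules optimally [10], so the difficulty lies in making those decisions. Committing to them locally is an established idea in costly search [11, 12, 13]. Averaging a dynamic policy into a static one is also used in queue pricing [14]. We borrow both ideas.

Our priority rule is a rounded form of the M-SERPT policy of Scully, Harchol-Balter, and Scheller-Wolf [15], a 5-approximation when there are no predictors. Lemma 2 follows their division into waiting and residence time, based on SOAP analysis [16]. We count jobs by integrating work against $dr/r^2$, a technique of Scully, Grosof, and Harchol-Balter [17]. The workload comparison in Lemma 1 is modeled on the classical finite dam [18].

## 3 Model

Jobs arrive at an initially empty unit-speed server as a Poisson process of rate $\lambda$. Each job has i.i.d. hidden data $\xi$, which determines its size $S>0$. We write
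$$\rho=\lambda\mathbb E[S]<1,\qquad \varepsilon=1-\rho,\qquad \Lambda=\ln(1/\varepsilon).$$
A job's *age* is the part of its size that has been served.

There are finitely many predictors, each usable at most once per job. At age $a$, predictor $i$ returns $g_i(\xi,a)$. It charges a fee $c_i\ge0$ and requires server time $t_i\ge0$. The functions $g_i$ are arbitrary measurable maps between standard Borel spaces, so errors may be biased, unbounded, and correlated across predictors. The scheduler knows $\lambda$, the law of $\xi$, and the predictors. The cheap and expensive predictions of [1] are a special case.

### 3.1 Scheduling Algorithm: PlanPredict

**Definition 1.** A *pure plan* specifies, as a function of a job's prediction outputs so far, the next predictor and the age (possibly $\infty$) at which to use it. The prediction is made if the job is unfinished at that age. A *plan* $\sigma$ is a distribution over pure plans. Its expected fee and prediction time per job are $c(\sigma)$ and $t(\sigma)$. It is *feasible* if $\lambda t(\sigma)\le\varepsilon$. The plan $\sigma_0$ never predicts.

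A job's *estimate* $m$ is its expected remaining size given its own record: its age, and the predictors, ages, and outputs of its predictions. It is updated after each prediction. For a job following a plan, the *full estimate* $m'\ge m$ adds the conditional expectation of its remaining prediction time.

Fix $\gamma>1$ and let $r_k=\gamma^k\mathbb E[S]$. PlanPredict with plan $\sigma$ works as follows.

1. Each job independently draws a pure plan from $\sigma$. Its predictions are performed when due, as part of its preemptible service.
2. A job's *level* is the least $k\ge1$ such that its full estimate has so far always been below $r_k$.
3. The server works on a job of lowest level, breaking ties by earliest arrival.

Section 4 explains how to choose $\sigma$.

### 3.2 External Cost and Server Time Cost

In the *external cost model*, every $t_i$ is zero. In the *server time cost model*, the $t_i$ are arbitrary. We allow fees in this model as well.

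A general *policy* may use everything observed so far and an independent random seed. It may preempt, share the server, idle, and request predictions at any time. A prediction is evaluated and paid for when it has received its server time.

**Definition 2.** If job $j$ has response time $T_j$ and pays fees $F_j$, the *cost* of the policy is
$$\limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathbb E[T_j+F_j].$$
$\mathrm{OPT}$ is the infimum of this cost over all policies.

## 4 Bounds via Workload Analysis

### 4.1 Background

We use the following standard M/G/1 facts [18]. With sizes $X$, the stationary workload has mean $\lambda\mathbb E[X^2]/(2(1-\lambda\mathbb E[X]))$. This also bounds the expected work found by each arrival to an initially empty system. A busy period started by work $w$ has mean $w/(1-\lambda\mathbb E[X])$. Processor sharing has mean response time $\mathbb E[S]/\varepsilon$.

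Let $W$ be the stationary workload with sizes $S$, and put $H(x)=\mathbb P(W\le x)/\varepsilon$. The Pollaczek–Khinchine formula says that $H$ is the renewal function of the defective density $\lambda\mathbb P(S>y)$:
$$H(x)=1+\lambda\int_0^xH(x-y)\,\mathbb P(S>y)\,dy\qquad(x\ge0).\tag{1}$$

SRPT minimizes the number of jobs present on every sample path [19], and its mean response time is at least $\Lambda/\lambda$ [20, Theorem 5.8]. Hence
$$\lambda\,\mathrm{OPT}\ge\Lambda.\tag{2}$$
No regularity of $S$ is needed. One can shrink the jobs to $\min(S,x)$ times an independent, smoothly distributed factor just below 1, and take limits.

**Definition 3.** Fix a plan and $r>0$. A job is *$r$-active* until it completes or its estimate is first at least $r$. In the latter case it is *demoted at $r$*. Let $X_r$ be its age when it stops being $r$-active, and set
$$d_r=\lambda\mathbb E[S-X_r],\qquad \delta_r=\varepsilon+d_r=1-\lambda\mathbb E[X_r],$$
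$$Q_r=\frac\lambda2\mathbb E[X_r^2],\qquad I=\int_0^\infty\frac{Q_r}{\delta_r}\frac{dr}{r^2}.$$

Thus $\delta_r$ is the capacity left over by $r$-active work. It is nonincreasing in $r$ and affine in the plan.

Estimates are right-continuous in age between predictions. So the estimate is at least $r$ at demotion and below $r$ beforehand. Conditioning on the job's record gives
$$\lambda\mathbb P(\text{demoted at }r)\le d_r/r,\qquad \mathbb E[(X_r-a)^+]\le r\,\mathbb P(X_r>a).\tag{3}$$
A job with estimate $m$ can be $r$-active only for $r>m$. Therefore, at every moment,
$$\int_0^\infty m\,\mathbf 1\{r\text{-active}\}\frac{dr}{r^2}\le1.\tag{4}$$

Let $S'$ be a job's total server time, including predictions. Put $\varepsilon'=\varepsilon-\lambda t(\sigma)$ and $\Lambda'=\ln(1/\varepsilon')$. Define $X'_r,d'_r,\delta'_r,Q'_r,I'$ as in Definition 3, using full estimates and total server time. Then (3) and (4) hold for these quantities too. Since $m'\ge m$, a job's age when it stops being active in the primed sense is at most $X_r$. Hence
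$$\delta'_r\ge\varepsilon'+d_r=\delta_r-\lambda t(\sigma).\tag{5}$$
In the external cost model, primed and unprimed quantities agree.

### 4.2 A Lower Bound for Every Policy

**Definition 4.** Let
$$B(\delta)=\int_0^\infty(1-\delta H(x))^+dx,\qquad R(\sigma)=\int_0^\infty B(\gamma\delta_r(\sigma))\frac{dr}{r^2},$$
$$V=\max\Big\{\Lambda,\ \inf_{\sigma\text{ feasible}}\big(R(\sigma)+\lambda c(\sigma)\big)\Big\}.$$

The function $B$ is convex and nonincreasing, and it vanishes for $\delta\ge1$. The infimum is therefore a convex program over the plans of a single job.

**Lemma 1.** *In both cost models, for every $\gamma>1$, we have $\mathrm{OPT}\ge V/\lambda$.*

*Proof.* By (2), it suffices to compare the infimum with an arbitrary policy of finite cost. Under such a policy every job completes almost surely. Let $A_n$ be the $n$th arrival time.

*The induced plan.* Fix a job $j$. Freeze all arrival times, the random seed, and the data of all other jobs. The system then evolves deterministically until $j$ completes or receives a prediction. After each prediction, the same is true given its output. So the policy applies a pure plan to $j$, and this pure plan is independent of the data of $j$. Let $\sigma_n$ be its distribution when $j$ is uniform in $\{1,\dots,n\}$. The averages of the expected fee, the expected time of completed predictions, and $\mathbb E[X_r]$ over these jobs are those of $\sigma_n$.

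*Boundary terms.* Let $N_n$ count the jobs present at $A_n$, including job $n$. Let $Z_n$ be the sum of $S_j+\sum_it_i$ over these jobs. Each of them either arrived in the last $\sqrt n$ time units or has $T_j>\sqrt n$. Thus
$$\mathbb E[N_n]\le1+\lambda\sqrt n+n^{-1/2}\sum_{j\le n}\mathbb E[T_j]=O(\sqrt n).$$
For every $x$, we have $\mathbb E[Z_n]\le(x+\sum_it_i)\mathbb E[N_n]+n\mathbb E[S;S>x]$. It follows that $\eta_n:=\lambda\mathbb E[Z_n]/n\to0$.

The sizes and completed predictions of the first $n$ jobs take total time at most $A_n+Z_n$. Hence $\lambda t(\sigma_n)\le\varepsilon+\eta_n$. With $\alpha_n=\varepsilon/(\varepsilon+\eta_n)$, the plan $\tilde\sigma_n=\alpha_n\sigma_n+(1-\alpha_n)\sigma_0$ is feasible. For large $n$ and all $r$,
$$\delta_r(\sigma_n)+\eta_n\le\delta_r(\sigma_n)/\alpha_n\le\delta_r(\tilde\sigma_n)/\alpha_n^2\le\gamma\delta_r(\tilde\sigma_n).\tag{6}$$

*Active work.* Fix $r>\mathbb E[S]$, so that every job is initially $r$-active. Let $U_r(s)$ be the total true remaining size of the $r$-active jobs at time $s$. Let $\omega(s)\in[0,1]$ be the rate at which this work is served. The process $U_r$ falls at rate $\omega$, jumps up by an independent copy of $S$ at each arrival, and jumps down at demotions. The sum of $X_r$ over the first $n$ jobs is at most $\int_0^{A_n}\omega\,ds+Z_n$, so
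$$\frac\lambda n\mathbb E\int_0^{A_n}(1-\omega)\,ds\le\delta_r(\sigma_n)+\eta_n.\tag{7}$$

Fix $x\ge0$ and let $\varphi(u)=\int_0^{(x-u)^+}H(y)\,dy$. This function is bounded, Lipschitz, and nonincreasing. Since $H$ vanishes on negative arguments, (1) gives
$$\lambda\mathbb E[\varphi(u+S)-\varphi(u)]=\mathbf 1\{u\le x\}-H(x-u).$$
Service raises $\varphi(U_r)$ at rate $\omega H(x-U_r)$, and demotions cannot lower it. Also, $\varphi(U_r)$ starts at its maximum. Applying the Poisson compensation formula up to the stopping time $A_n$ yields
$$0\ge\mathbb E\int_0^{A_n}\Big(\mathbf 1\{U_r\le x\}-(1-\omega)H(x-U_r)\Big)ds.$$
Using $H(x-U_r)\le H(x)$, inequality (7), and $\mathbb E[A_n]=n/\lambda$, we obtain
$$\frac\lambda n\mathbb E\int_0^{A_n}\mathbf 1\{U_r>x\}\,ds\ge\big(1-(\delta_r(\sigma_n)+\eta_n)H(x)\big)^+.$$
Integrating over $x$ and applying (6) gives
$$\frac\lambda n\mathbb E\int_0^{A_n}U_r\,ds\ge B(\gamma\delta_r(\tilde\sigma_n)).\tag{8}$$
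For $r\le\mathbb E[S]$ we have $\delta_r=1$, so (8) holds trivially.

*From work to jobs.* Given the frozen data for job $j$ and its record at time $s$, its expected remaining size is its estimate. By (4), its conditional expected contribution to $\int U_r(s)\,dr/r^2$ is at most 1 while it is present. Therefore
$$\sum_{j\le n}\mathbb E[T_j]\ge\int_0^\infty\mathbb E\Big[\int_0^{A_n}U_r\,ds\Big]\frac{dr}{r^2}.\tag{9}$$
By (8), (9), and $c(\tilde\sigma_n)\le c(\sigma_n)$, for large $n$ we have
$$\frac\lambda n\sum_{j\le n}\mathbb E[T_j+F_j]\ge R(\tilde\sigma_n)+\lambda c(\tilde\sigma_n).\qquad\square$$

### 4.3 Response Time of PlanPredict

**Lemma 2.** *For any plan with $\varepsilon'>0$, the response time $T$ of each job under PlanPredict satisfies*
$$\lambda\mathbb E[T]\le(1+\gamma)I'+\sqrt{2I'\Lambda'}+\Lambda'.$$

*Proof.* In this proof, $X_k,\delta_k,Q_k$ denote $X'_{r_k},\delta'_{r_k},Q'_{r_k}$. Thus $X_0=Q_0=0$ and $\delta_0=1$. Put $u_k=Q_k/\delta_k$ and $u_{-1}=0$. Since $Q'_r/\delta'_r$ is nondecreasing,
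$$\sum_{k\ge1}\frac{u_k-u_{k-1}}{r_k}=\sum_{k\ge1}u_k\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)\le I'.\tag{10}$$
Let $\kappa$ be the final level of a tagged job, and let $p_k=\lambda\mathbb P(\kappa>k)$. By (3), $p_k\le(\delta_k-\varepsilon')/r_k$. In particular, $\kappa$ is finite almost surely.

Suppose $\kappa=k$. While the tagged job is present, the server works only on that job, on older jobs at levels at most $k$, and on newer jobs at levels at most $k-1$. Service at levels at most $k$ has priority over all other service, so its backlog is an M/G/1 workload with sizes $X_k$. The backlog found on arrival is independent of the tagged job and has mean at most $u_k$. The busy period formula now gives
$$\lambda\mathbb E[T]\le\lambda\mathbb E\Big[\frac{u_\kappa}{\delta_{\kappa-1}}\Big]+\lambda\mathbb E\Big[\frac{S'}{\delta_{\kappa-1}}\Big].\tag{11}$$

*Waiting term.* Let $w_k=u_k/\delta_{k-1}$ and $w_0=0$. This sequence is nondecreasing, and $\delta_{k-1}w_{k-1}\ge u_{k-2}$. Hence, by (10),
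$$\lambda\mathbb E[w_\kappa]=\sum_{k\ge1}p_{k-1}(w_k-w_{k-1})\le\sum_{k\ge1}\frac{u_k-u_{k-2}}{r_{k-1}}\le(1+\gamma)I'.$$

*Residence term.* Let $\Delta_k=1/\delta_k-1/\delta_{k-1}$. Then
$$\sum_{k\ge1}\delta_k\Delta_k=\sum_{k\ge1}\Big(1-\frac{\delta_k}{\delta_{k-1}}\Big)\le\sum_{k\ge1}\ln\frac{\delta_{k-1}}{\delta_k}\le\Lambda'.$$
Since $S'=X_\kappa$, summation by parts gives
$$\frac{S'}{\delta_{\kappa-1}}=\sum_{k\ge1}\frac{X_k-X_{k-1}}{\delta_{k-1}}+\sum_{k\ge1}X_k\mathbf 1\{\kappa>k\}\Delta_k.$$
Take expectations and multiply by $\lambda$. The first sum becomes $\sum_k\delta_k\Delta_k\le\Lambda'$. By two applications of Cauchy–Schwarz, the second is at most
$$\sum_k\sqrt{2Q_kp_k}\,\Delta_k\le\Big(2\sum_k\frac{Q_k\Delta_k}{r_k}\Big)^{1/2}\Big(\sum_k\delta_k\Delta_k\Big)^{1/2}\le\sqrt{2I'\Lambda'}.$$
The last step uses $Q_k\Delta_k\le u_k-u_{k-1}$ and (10). $\square$

### 4.4 PlanPredict in the External Cost Model

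The upper bound involves $I$, while the lower bound involves $R$. The next lemma connects them without any assumption on the size distribution. We state it for two plans for use in Section 4.5.

**Lemma 3.** *For any plans $\sigma$ and $\tau$,*
$$\int_0^\infty\frac{Q_r(\tau)}{\max\{\delta_r(\sigma),\delta_r(\tau)\}}\frac{dr}{r^2}\le\gamma\Big(2R(\sigma)+\frac94\Lambda\Big).$$

*Proof.* Quantities without an argument refer to $\tau$. Let $\bar\delta_r$ denote the maximum in the statement, and let $y_r=Q_r/(\gamma r\bar\delta_r)$. The left side equals $\gamma\int y_r\,dr/r$, and we may ignore those $r$ with $Q_r=0$. For $y>0$,
$$y\le\frac{((y-1)^+)^2}{y}+\frac94\cdot\frac y{1+y}.\tag{12}$$
This is immediate for $y\le1$, and for $y>1$ it is equivalent to $(y-2)^2\ge0$. We integrate the two terms separately.

*First term.* Let $\zeta$ have density $\lambda\mathbb P(X_r>z)$ for $z>0$, with its remaining mass at zero. Then $\mathbb E[\zeta]=Q_r$. By (3), for $z\ge0$,
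$$\mathbb E[(\zeta-z)^+]=\lambda\int_z^\infty\mathbb E[(X_r-a)^+]\,da\le r\,\mathbb P(\zeta>z).$$
A random walk with steps $\zeta$ therefore overshoots any level $x\ge0$ by at most $r$ in expectation. By Wald's identity, its renewal function is at most $(x+r)/Q_r$.

By (1), $H$ is the renewal function for steps with density $\lambda\mathbb P(S>z)$ and remaining mass at infinity. These steps stochastically dominate $\zeta$, so $H(x)\le(x+r)/Q_r$. Consequently
$$B(\gamma\delta_r(\sigma))\ge B(\gamma\bar\delta_r)\ge\int_0^\infty\Big(1-\frac{x+r}{ry_r}\Big)^+dx=\frac{r((y_r-1)^+)^2}{2y_r}.$$
The first term of (12) thus has integral at most $2R(\sigma)$ against $dr/r$.

*Second term.* Let $m(a)$ be the estimate at age $a$, and define
$$M_r=\lambda\mathbb E\int_0^{X_r}m(a)\,da,\qquad D(r)=\varepsilon+\int_r^\infty M_s\frac{ds}{s^2}.$$
We have $M_r=\lambda\mathbb E\int_0^{X_r}(S-a)\,da\ge Q_r$. In $D(r)$, exchange the integrals over $a$ and $s$. An age $a<X_r$ contributes $m(a)/r$, and by (4) every age $a<S$ contributes at most 1. Hence
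$$D(r)\le\delta_r+M_r/r,\qquad D(0)\le1,\qquad D(\infty)=\varepsilon.$$
Since $y_r\le M_r/(r\delta_r)$,
$$\int_0^\infty\frac{y_r}{1+y_r}\frac{dr}r\le\int_0^\infty\frac{M_r/r^2}{D(r)}\,dr=\ln\frac{D(0)}{D(\infty)}\le\Lambda.\qquad\square$$

From now on, $\sigma^*$ is any feasible plan with $R(\sigma^*)+\lambda c(\sigma^*)\le\gamma V$. One exists because $0<V<\infty$.

**Theorem 1.** *Let $\gamma=1.01$. In the external cost model, for every load, size distribution, collection of predictors, and fees, PlanPredict with plan $\sigma^*$ satisfies*
$$V/\lambda\le\mathrm{OPT}\le\mathrm{cost}(\text{PlanPredict})\le13\,V/\lambda.$$

*Proof.* The lower bound is Lemma 1. Put $K=\gamma V\ge\Lambda$ and $R=R(\sigma^*)\le K$. Lemma 2, and Lemma 3 with $\sigma=\tau=\sigma^*$, give
$$\lambda\cdot\mathrm{cost}\le(1+\gamma)J+\sqrt{2J\Lambda}+\Lambda+(K-R),\qquad J=\gamma\Big(2R+\frac94\Lambda\Big).\tag{13}$$
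The right side increases with $R$, so we may set $R=K$. Then $J\le4.2925K$, and the right side is at most $(8.63+2.94+1)K<13V$. $\square$

### 4.5 PlanPredict in the Server Time Cost Model

A feasible plan may spend all the spare capacity on predictions. We therefore apply $\sigma^*$ to each job only with probability one half.

**Lemma 4.** *If $\sigma$ is feasible and $\tau=\frac12\sigma+\frac12\sigma_0$, then $\Lambda'(\tau)\le\Lambda+\ln2$ and*
$$\sqrt{I'(\tau)}\le\sqrt{2\gamma\Big(2R(\sigma)+\frac94\Lambda\Big)}+1.$$

*Proof.* We have $\lambda t(\tau)\le\varepsilon/2$, which gives the first claim. Also $\delta_r(\tau)\ge\varepsilon$ and $\delta_r(\tau)\ge(\delta_r(\sigma)+\varepsilon)/2$. So (5) yields
$$\delta'_r(\tau)\ge\tfrac12\max\{\delta_r(\sigma),\delta_r(\tau)\}\ge\varepsilon/2.\tag{14}$$
Under $\tau$, let $P_r$ be the prediction time included in $X'_r$. Then $X'_r\le X_r+P_r$, and Minkowski's inequality gives
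$$\sqrt{I'(\tau)}\le\Big(\int_0^\infty\frac{Q_r(\tau)}{\delta'_r}\frac{dr}{r^2}\Big)^{1/2}+\Big(\int_0^\infty\frac{\lambda\mathbb E[P_r^2]}{2\delta'_r}\frac{dr}{r^2}\Big)^{1/2}.$$
Lemma 3 and (14) bound the first integral by $2\gamma(2R(\sigma)+\frac94\Lambda)$.

For the second, $P_r^2/2$ is the integral, over the service instants counted in $P_r$, of the part of $P_r$ still to come. At each such instant, that part has conditional mean at most $m'$. The primed form of (4) therefore gives
$$\int_0^\infty\frac{\lambda\mathbb E[P_r^2]}2\frac{dr}{r^2}\le\lambda t(\tau)\le\frac\varepsilon2.$$
By (14), the second integral is at most 1. $\square$

**Theorem 2.** *Let $\gamma=1.01$. In the server time cost model, for every load, size distribution, collection of predictors, fees, and prediction times,*
$$V/\lambda\le\mathrm{OPT}\le30\,V/\lambda.$$
*If $\Lambda>5$, PlanPredict with plan $\frac12\sigma^*+\frac12\sigma_0$ meets the upper bound. If $\Lambda\le5$, processor sharing without predictions meets it.*

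*Proof.* The lower bound is Lemma 1. If $\Lambda\le5$, processor sharing has $\lambda\cdot\mathrm{cost}=e^\Lambda-1\le\frac{e^5-1}5\Lambda<30V$.

Otherwise, define $K$, $R$, and $J$ as in (13). Lemmas 2 and 4 give (13) with $J$ replaced by $(\sqrt{2J}+1)^2$ and the two explicit occurrences of $\Lambda$ in the cost bound replaced by $\Lambda+\ln2$. Again we may set $R=K$. Since $K>5$, we have $(\sqrt{2J}+1)^2\le11.41K$ and $\Lambda+\ln2\le1.14K$. Therefore
$$\lambda\cdot\mathrm{cost}\le(22.94+5.11+1.14)K<30V.\qquad\square$$

### 4.6 Models Comparison

At loads bounded away from 1, inequality (2) alone gives a constant ratio. The content of the two theorems is that the ratio stays bounded as $\rho\to1$, however the instance varies. For a fixed size distribution of finite variance, the constants improve.

**Corollary 1.** *Fix $\gamma>1$ and a size distribution with finite variance. Let $\rho\to1$, with predictors and costs varying arbitrarily. With the plans of Theorems 1 and 2, the ratio of PlanPredict's cost to $\mathrm{OPT}$ is at most $2\gamma^2(1+\gamma)+o(1)$ for external costs and $4\gamma^2(1+\gamma)+o(1)$ for server time costs. These constants tend to 4 and 8 as $\gamma\downarrow1$.*

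*Proof.* By (13) and its server time version, it suffices to show $V/\Lambda\to\infty$. By Lemma 3, this follows if $I/\Lambda\to\infty$ uniformly over plans.

Let $E_r$ be the event of demotion at $r$. By (3), $\mathbb P(E_r)\le\mathbb E[S]/r$. Cauchy–Schwarz and (3) give $d_r^2\le\lambda\mathbb E[S^2;E_r]\,d_r/r$. So $rd_r\to0$ as $r\to\infty$, uniformly over plans and loads. Also, $Q_r\ge\frac\lambda2\mathbb E[S^2;E_r^c]$ exceeds a fixed constant $q_0>0$ for large $r$ and $\rho\ge1/2$.

Thus for each $\eta>0$ there is an $r_\eta$ such that $\delta_r\le2\eta/r$ and $Q_r\ge q_0$ on $[r_\eta,\eta/\varepsilon]$. This gives $I\ge\frac{q_0}{2\eta}(\Lambda-O(1))$, and $\eta$ is arbitrary. $\square$

## 5 Baselines

We now compare the optimum with SRPT and with the policies of [1]. All limits are as $\varepsilon\to0$. Proofs appear in Appendix A.

### 5.1 Exact Asymptotics

**Theorem 3.** *Suppose there is one predictor, which reveals the size exactly, with fee $c$ and time $t$.*

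*(a) Let sizes be exponential with mean 1, let $c$ and $t$ depend arbitrarily on $\varepsilon$, and put $\ell=-\ln\max\{\varepsilon,\,c\varepsilon^2,\,t\}$. If $\ell\to\infty$, then*
$$\mathrm{OPT}\sim\frac1{\varepsilon\ell}.$$
*If $\ell$ is bounded above, then $\mathrm{OPT}=\Theta(1/\varepsilon)$. If $\ell\to-\infty$, then $\mathrm{OPT}\sim1/\varepsilon$.*

*(b) Let $\mathbb P(S>x)=e^{-\sqrt{2x}}$, and fix $c\ge0$ and $t>0$. Then*
$$\mathrm{OPT}\sim\frac3{\varepsilon\Lambda\ln\Lambda}.$$

*PlanPredict attains both displayed asymptotics, with suitable plans and with $\gamma\downarrow1$ slowly enough.*

For exponential sizes, predictions thus improve the order of the cost exactly when $c=o(\varepsilon^{-2})$ and $t=o(1)$. The case $c=t=0$ is SRPT. With no fee, its order is attainable if and only if $t\le\varepsilon^{\Omega(1)}$, so the decay condition of [3] is necessary. For $t=\varepsilon^\alpha$ with $0<\alpha\le1$, the optimal ratio to SRPT tends to $1/\alpha$.

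In part (b), SRPT has mean response time $\Theta(1/(\varepsilon\Lambda^2))$ [21]. Any fixed positive prediction time therefore forces a loss of order $\Lambda/\ln\Lambda$.

### 5.2 Baselines Comparison

Five policies are considered in [1]. SkipPredict and 1bit buy a cheap prediction for every job. SPRPT buys an expensive prediction for every job, and DelayPredict buys one for every job that reaches a given age. FCFS buys none. A large gap between the two costs does not make any of them near-optimal.

**Proposition 1.** *Let sizes be exponential with mean 1. Let the cheap predictor return $\mathbf 1\{S>\Lambda/2\}$ and the expensive predictor return $S$. Take either fees $(c_1,c_2)=(\varepsilon^{-1},\varepsilon^{-3})$ and zero times, or times $(t_1,t_2)=(2\varepsilon,\varepsilon^{-1})$ and zero fees. Each of the five policies, with any parameters, costs at least $(1-o(1))/\varepsilon$. PlanPredict costs $O(1/(\varepsilon\Lambda))$.*

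## 6 What if Predictions May Depend on the Queue?

Call a policy *planned* if jobs draw their pure plans independently from one fixed plan. The order of service may be arbitrary, so this class includes the Gittins policy for every plan. By Theorems 1 and 2, the load-based predictions proposed in [1] improve on the best planned policy by at most a constant factor. They can indeed gain a constant factor, as we prove in Appendix B.

**Proposition 2.** *In the external cost model, there are instances with exponential sizes and one predictor on which every planned policy costs at least $(\sqrt2-o(1))\,\mathrm{OPT}$.*

## 7 Conclusion

Up to a universal constant, deciding when to invest in predictions reduces to a convex program over the plans of one job. For external costs, the largest possible gain from watching the queue lies between $\sqrt2$ and 13, and its exact value remains open. The program is infinite-dimensional in general and requires the joint law of sizes and predictions. Solving it efficiently from samples is a natural next problem.

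## Appendix A. Baseline Proofs

Throughout this appendix, the size distribution is fixed, $\mathbb E[S]=1$, and $v=\mathbb E[S^2]/2<\infty$. We first sharpen both bounds.

**Lemma 5.** *Suppose $r=r(\varepsilon)$ satisfies $d_r(\sigma)=o(\varepsilon)$, uniformly over feasible plans with $c(\sigma)\le2/\varepsilon$. Then $\mathrm{OPT}\ge(1-o(1))\,v/(\varepsilon r)$.*

*Proof.* Fix $\gamma>1$. Processor sharing and Lemma 1 give $V\le\lambda/\varepsilon$, so plans with $c(\sigma)>2/\varepsilon$ do not affect the infimum in Definition 4. For the other plans and small $\varepsilon$, we have $\delta_s\le\gamma\varepsilon$ for all $s\ge r$. Hence $R(\sigma)\ge B(\gamma^2\varepsilon)/r$.

By the classical heavy-traffic limit [18], $\varepsilon W$ converges in law to an exponential variable of mean $v$. Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\varepsilon B(\gamma^2\varepsilon)\ge\int_0^\infty\big(1-\gamma^2(1-e^{-x/v})\big)^+dx.$$
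The right side tends to $v$ as $\gamma\downarrow1$. Apply Lemma 1. $\square$

**Lemma 6.** *For a plan with $\varepsilon'>0$ and an integer $h\ge1$, let*
$$G=\frac{\lambda\mathbb E[S'^2]}2\Big(\frac1{\varepsilon'r_h}+\sum_{k=1}^h\frac1{r_{k-1}\delta'_{r_k}}\Big).$$
*Under PlanPredict, $\lambda\mathbb E[T]\le G+\sqrt{2G\Lambda'}+\Lambda'$.*

*Proof.* Use the notation of the proof of Lemma 2. We have $Q'_r\le\lambda\mathbb E[S'^2]/2$, and $Q'_r=0$ for $r\le r_0$. Splitting $I'$ at $r_0,\dots,r_h$ gives $I'\le G$, which handles the residence term.

The waiting term in (11) is at most $\frac\lambda2\mathbb E[S'^2]\sum_k(p_{k-1}-p_k)z_k$, where $z_k=1/(\delta_k\delta_{k-1})$. For $k\le h$, the summand is at most $1/(r_{k-1}\delta_k)$. For $k\ge h$, we have $p_k\le(\delta_k-\varepsilon')/r_h$. Since $z_k$ is nondecreasing and $\delta_k\to\varepsilon'$, summation by parts gives
$$\sum_{k>h}(p_{k-1}-p_k)z_k\le\frac1{r_h}\sum_{k>h}(\delta_{k-1}-\delta_k)z_k\le\frac1{\varepsilon'r_h}.\qquad\square$$

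We also need a bound on demoted work. Let $E$ be an event on which a job is demoted at $r$, determined by its record at demotion. Let $Y=S-X_r$. Then $\mathbb E[Y;E]\ge r\mathbb P(E)$. Since $Y\le s+(Y-s)^+$, for $0\le s<r$ we obtain
$$\mathbb E[Y;E]\le\frac r{r-s}\mathbb E[(Y-s)^+;E].\tag{15}$$

Below, $q$ is the probability that a plan makes a prediction, and $\beta\in(0,1)$ is fixed. In each bound for Theorem 3, we let $\varepsilon\to0$ first, and then $\beta\downarrow0$ and $\gamma\downarrow1$.

**Proof of Theorem 3(a).** Here $v=1$.

*Lower bounds.* For $\lambda\ge1/2$, a feasible plan with $c(\sigma)\le2/\varepsilon$ has
$$q\le2\min\{1,\ 1/(c\varepsilon),\ \varepsilon/t\}=2\varepsilon e^\ell.$$
An unpredicted job has estimate 1, so demotion at $r>1$ requires a prediction. The remaining size when the prediction is requested is exponential with mean 1, and it is at least $Y$. Taking $s=r-1$ in (15) gives
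$$d_r\le qre^{1-r}\le2\varepsilon re^{1+\ell-r}.$$
If $\ell\to\infty$, apply Lemma 5 with $r=(1+\beta)\ell$. If $\ell\to-\infty$, use $r=1+\beta$. If $\ell$ is bounded above, the lemma applies to every $r(\varepsilon)\to\infty$, however slowly, which forces $\mathrm{OPT}=\Omega(1/\varepsilon)$.

*Upper bounds.* Processor sharing costs $1/\varepsilon$, so only the case $\ell\to\infty$ remains. Predict at age zero with probability $q=\varepsilon e^\ell/\ell^2$. The expected fee is at most $1/(\varepsilon\ell^2)$, and the prediction load is at most $\varepsilon/\ell^2$. Thus $\varepsilon'\sim\varepsilon$. Also $\mathbb E[S'^2]\to2$, since $t\to0$.

Take the largest $h$ with $r_h\le(1-\beta)\ell$. For $k\le h$, (5) gives
$$\delta'_{r_k}\ge\lambda q\,\mathbb E[S;S\ge r_h]\ge\lambda\varepsilon e^{\beta\ell}/\ell^2.$$
Since $\sum_k1/r_{k-1}=O(1)$, the sum in $G$ is $o(1/(\varepsilon\ell))$. As $\ell\le\Lambda$, we also have $\Lambda'=o(1/(\varepsilon\ell))$. Lemma 6 bounds the cost by $(\gamma+o(1))/((1-\beta)\varepsilon\ell)$. $\square$

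**Proof of Theorem 3(b).** Let $Z$ be exponential with mean 1. Then $S$ is distributed as $Z^2/2$, so $v=3$. At age $z^2/2$, an unpredicted job has remaining size distributed as $zZ+Z^2/2$, and its estimate is $z+1$.

*Lower bound.* Feasibility gives $q=O(\varepsilon)$. Put
$$z_0=\Lambda+3\ln\Lambda,\qquad s=(1+\beta)\Lambda\ln\Lambda,\qquad r=(1+2\beta)\Lambda\ln\Lambda.$$
Demotions at ages at least $z_0^2/2$ contribute at most
$$\mathbb E[S;S>z_0^2/2]=e^{-z_0}(z_0^2/2+z_0+1)=o(\varepsilon)$$
to $d_r$. An earlier demotion requires a prediction, because $z_0+1<r$. Let $w>0$ solve $z_0w+w^2/2=s$, so that $w\sim(1+\beta)\ln\Lambda$. By (15), the earlier demotions contribute at most
$$\frac{rq}{r-s}\mathbb E[(z_0Z+Z^2/2-s)^+]=\frac{rq}{r-s}e^{-w}(z_0+w+1)\le\varepsilon\Lambda^{-\beta+o(1)}.$$
So Lemma 5 applies at $r$.

*Upper bound.* Predict every job that reaches age $(\Lambda+\ln\ln\Lambda)^2/2$. Then $q=\varepsilon/\ln\Lambda$. Hence the expected fee vanishes, $\varepsilon'\sim\varepsilon$, and $\mathbb E[S'^2]\to6$.

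Let $\bar r=(1-\beta)\Lambda\ln\Lambda$. A predicted job's remaining size stochastically dominates $\Lambda Z$. So for $r\le\bar r$,
$$d_r\ge\lambda q\bar re^{-\bar r/\Lambda}=\lambda(1-\beta)\varepsilon\Lambda^\beta.$$
For $r\le\Lambda/2$, every job that reaches age $(\Lambda/2)^2/2$ has been demoted by then, so $d_r\ge\lambda\sqrt\varepsilon$.

Take the largest $h$ with $r_h\le\bar r$. By (5), the terms of the sum in $G$ with $r_k\le\Lambda/2$ total $O(\varepsilon^{-1/2})$. The others total $O(1/(\varepsilon\Lambda^{1+\beta}))$. Lemma 6 bounds the cost by $(3\gamma+o(1))/(\varepsilon\bar r)$. $\square$

**Proof of Proposition 1.** SkipPredict and 1bit either pay at least $1/\varepsilon$ per job or create load at least $(1-\varepsilon)(1+2\varepsilon)>1$. In the latter case their cost is infinite, by the boundary step of Lemma 1. The other three policies use at most the expensive predictor. For them, Theorem 3(a) applies with $\ell=-\Lambda$.

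Now buy the cheap prediction at age zero with probability $\Lambda^{-2}$. The expected fee is at most $1/(\varepsilon\Lambda^2)$, and the prediction load is $o(\varepsilon)$. For $r\le\Lambda/2$, we have $d_r\ge\lambda\sqrt\varepsilon/\Lambda^2$. Lemma 6, with the largest $h$ such that $r_h\le\Lambda/2$, gives cost $O(1/(\varepsilon\Lambda))$. By Theorems 1 and 2, the plans chosen there achieve the same order. $\square$

## Appendix B. Proof of Proposition 2

Sizes are exponential with mean 1. At age $a$, the predictor returns $\mathbf 1\{S-a>\theta\}$. Let $\theta\to\infty$ and set
$$b=e^{2\theta},\qquad\varepsilon=\frac1{b\sqrt\theta},\qquad\nu=\mathbb E[S;S>\theta]=(\theta+1)e^{-\theta},\qquad c=\frac{\nu b^2}2.$$

*Planned policies.* Under a planned policy, the values $X_r$ are i.i.d. and independent of the arrival times. Whatever the order of service, $U_r$ is at least the workload of a work-conserving queue with sizes $X_r$. That workload has long-run mean $Q_r/\delta_r$. So (9) and Fatou's lemma give $\lambda\cdot\mathrm{cost}\ge I(\sigma)+\lambda c(\sigma)$.

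Let $q$ be the probability of making a prediction. For $1<r\le\theta$, a job is demoted exactly when the predictor returns 1. Hence $d_r=d:=\lambda q\nu$. Demotion has probability at most $e^{-\theta}$, so $Q_r\ge1-o(1)$ uniformly. Therefore
$$\lambda\cdot\mathrm{cost}\ge\frac{1-o(1)}{\varepsilon+d}+\frac{(\varepsilon+d)b^2}2-\frac{\varepsilon b^2}2\ge(\sqrt2-o(1))\,b.$$

*A queue-dependent policy.* Use two FCFS queues, with preemptive priority for the first. Every job joins the first queue. When a job reaches the head, predict it if it has waited longer than $b$. If the answer is 1, move it to the second queue.

Let $W_1$ be the stationary backlog of work that will be served in the first queue. A job's wait in that queue equals the backlog it finds. An arrival thus adds $X=S(1-\mathbf 1\{W_1>b,\ S>\theta\})$ to the backlog. This process is dominated by the M/M/1 workload, so it is regenerative with finite moments, and arrivals see its stationary law.

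Let $p=\mathbb P(W_1>b)$ and $\pi_0=\mathbb P(W_1=0)$. Work conservation gives $\pi_0=\varepsilon+\lambda p\nu$. On $(0,b)$, the density $f$ of $W_1$ satisfies the level-crossing equation
$$f(x)=\lambda\pi_0e^{-x}+\lambda\int_0^xf(y)e^{-(x-y)}dy,$$
so $f(x)=\lambda\pi_0e^{-\varepsilon x}$. Since $\int_0^bf\le1$ and $\varepsilon b\to0$, we get $\pi_0\le(1+o(1))/b$. The expected fee $cp$ and the quantity $\mathbb E[W_1;W_1\le b]$ are each at most $\pi_0b^2/(2\lambda)\le(1+o(1))b/2$.

Stationarity of $W_1^2$ gives $\mathbb E[W_1]=\lambda\mathbb E[XW_1]+\lambda\mathbb E[X^2]/2$. Since $\mathbb E[X\mid W_1]=1-\nu\mathbf 1\{W_1>b\}$ and $\mathbb E[X^2]\le2$, it follows that $\mathbb E[W_1;W_1>b]\le1/\nu=o(b)$.

In the second queue, all jobs but one are unstarted and larger than $\theta$. Its mean length is therefore at most $1+\mathbb E[W]/\theta\le1+1/(\varepsilon\theta)=o(b)$. By Little's law, it adds $o(b)$ to the mean response time. Service in the first queue adds at most 1. The total cost is at most $(1+o(1))\,b$. $\square$
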